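# Rounding Continuous Decompositions of Binary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A continuous decomposition often reconstructs binary data more accurately than a Boolean decomposition of the same size. We bound this advantage. Errors are measured in squared Frobenius norm, and the guarantees are multiplicative and hold for all binary matrices. First, for every fixed $\eta>0$, a nonnegative factorization with $k\ge3$ components and error $E$ can be rounded to a Boolean decomposition with $k^{O(\log\log k)}$ basis vectors and error at most $(2+\eta)E$. The constant 2 is optimal. For every fixed $\delta>0$, polynomially many basis vectors give error $O((\log k)^{\delta})E$. Second, if the rank-$k$ SVD has error $E$, we find in polynomial time a *binary* matrix of real rank below $4k^3$ that differs from the data in at most $32k^4E$ entries. Rank $\Omega(k^2)$ is necessary for any factor that depends only on $k$. It follows that matching the SVD within a polynomial factor, using quasi-polynomially many Boolean basis vectors, is possible for all binary matrices if and only if the log-rank conjecture holds.

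**Index Terms**—Boolean matrix factorization, nonnegative matrix factorization, singular value decomposition, approximate rank, log-rank conjecture.

## 1 Introduction

Let $C$ be a binary $n\times m$ matrix. The singular value decomposition (SVD) approximates $C$ by a product of real matrices, and nonnegative matrix factorization (NMF) by a product of nonnegative ones. The Discrete Basis Problem (DBP) of Miettinen et al. [1] uses binary factors and Boolean arithmetic instead.

In the experiments of [1], the continuous methods usually had the smaller error, but thresholding their factors gave poor Boolean decompositions. The authors asked whether the continuous methods are inherently stronger, and how the approximate Boolean and real ranks are related.

For exact decompositions, one comparison is easy. Replacing every positive entry of an exact NMF by 1 gives an exact Boolean decomposition of the same size [2]. As noted in [1], the resulting inequality between ranks fails once errors are allowed. To see the difficulty, think of student–course data and an NMF that assigns every student a tiny weight in every specialization. Keeping all positive weights enrolls everybody in everything. A positive threshold is not safe either, since an enrollment may be explained by many small contributions.

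We look for *multiplicative* guarantees. An additive error of $\varepsilon nm$ says little about sparse data or about data that is almost exactly decomposable. A multiplicative guarantee covers both, and it becomes exact when the noise vanishes. We prove two.

**NMF can be rounded.** Suppose that an NMF with $k\ge3$ components has squared error $E$. Then Boolean decompositions with the following parameters exist and can be constructed from it (Theorems 3 and 4).

| Basis vectors | Error |
|---|---|
| $3k^2$ | $O(k^4)\,E$ |
| $k^{O(t)}$, for any integer $t\ge2$ | $O((\log k)^{2/t})\,E$ |
| $k^{O(\log\log k)}$, for fixed $\eta>0$ | $(2+\eta)E$ |

No number of basis vectors depending only on $k$ achieves a factor below 2.

**The real rank is stable.** If $C$ has squared distance $E$ from a real matrix of rank $k$, it is within $32k^4E$ of a binary matrix of rank below $4k^3$ (Theorem 1). This is a key step in rounding NMF. It also reduces the question of [1] to exact ranks: if the error may grow by a factor $32k^4$, noisy matrices are essentially no harder for DBP than noiseless ones (Corollary 1).

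The two continuous methods therefore behave differently. To match the SVD within any factor, DBP can need $k^{\Omega(\log k)}$ basis vectors, far more than it needs to match NMF.

Section 2 gives the definitions and Section 3 reviews related work. Section 4 proves the stability theorem, and Section 5 gives lower bounds. Section 6 presents the rounding algorithms. Section 7 lists what remains open.

## 2 Problem Definitions

We write $\|A\|$ for the Frobenius norm, $\mathbf 1$ for the all-ones matrix, and $\mathrm{Id}$ for the identity. For binary $C$ and $D$, the number of entries in which they differ is $|C-D|=\|C-D\|^2$. "Rank" without qualification means real rank.

A *tile* is a set of positions of the form $X\times Y$. A binary matrix is a Boolean product $S\circ B$ with $N$ basis vectors exactly when its 1s are a union of $N$ tiles. The least such $N$ is its *Boolean rank*. Define

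$$\mathrm{err}_R(C,k)=\min_{\operatorname{rank}L\le k}\|C-L\|^2,\qquad \mathrm{err}_B(C,N)=\min_{S,B}|C-S\circ B|,$$

where $S$ and $B$ range over binary $n\times N$ and $N\times m$ matrices. Thus $\mathrm{err}_B$ is the optimum of DBP. Also $\mathrm{err}_R(C,k)=\sum_{i>k}\sigma_i^2$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $C$.

**Problem 1 (rounding an NMF).** *Given $C$ and a matrix $L=\sum_{a=1}^k u_av_a^T$ with nonnegative vectors $u_a,v_a$, find a Boolean decomposition with few basis vectors whose error is a small multiple of $\|C-L\|^2$.*

**Problem 2 (matching the SVD).** *Determine $\beta(k,K)$, the least $N$ such that $\mathrm{err}_B(C,N)\le K\,\mathrm{err}_R(C,k)$ for every binary matrix $C$.*

The *section* of a set $\Gamma$ of positions at row $x$ is $\Gamma^x=\{y:(x,y)\in\Gamma\}$. We call $\Gamma$ *$s$-simple* if it has at most $s$ distinct sections. In that case $\Gamma$ and its complement are each a disjoint union of at most $s$ tiles. The union of an $s$-simple set and an $s'$-simple set is $ss'$-simple.

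## 3 Related Work

The exact inequality between the Boolean and nonnegative ranks appears in [2]; see also [3], [4]. Heuristics that derive Boolean factors from nonnegative ones are studied in [1], [5]. Rounding the product, rather than the factors, leads to the rounding rank [6]. The approximation schemes of [7], [8] compare with the optimum of DBP itself. We know of no earlier multiplicative bound on the error of DBP in terms of the error of NMF.

The exact Boolean and real ranks are related through the log-rank conjecture [9]; we recall the known bounds in Section 4.3. The version of that conjecture for entrywise approximation and randomized communication is false [10]. Our approximate version turns out to be equivalent to the original.

Theorem 1 is an analog of stability theorems for Boolean functions, such as those for degree one [11] and for Fourier sparsity [12]. Those results use the group structure of the cube. For matrices, the closest work we know is Parnas's tester for binary rank [13]. It extracts a nonsingular core and discards a few rows and columns, and its guarantees are additive.

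Our proofs use several existing ideas.

- The first phase of Lemma 1 is derandomized volume sampling for cross approximation [14], [15], [16], with an oversampling estimate of the kind used in [17]. Growing a nonsingular core at a wrongly predicted entry comes from rank testing [18], [13]. We add an integrality argument that turns squared error into a count of wrong entries.
- Lemma 2 is a weighted, row-by-row form of arguments about sparse low-rank matrices [19], [20]. Detecting non-Boolean values through a quadratic polynomial appears in [21].
- Intersecting random tiles and taking a union of the results is a standard amplification in communication complexity; see, e.g., [22]. On its own, it leaves an additive error.

## 4 Continuous and Discrete Decompositions

Throughout this section, $C$ is binary, $k\ge1$, and $E=\mathrm{err}_R(C,k)$.

**Theorem 1.** *A deterministic polynomial-time algorithm finds a binary matrix $D$ such that*

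$$|C-D|\le32k^4E\qquad\text{and}\qquad\operatorname{rank}D<4k^3 .$$

*Moreover, the rows of $D$ split into at most $2k^2$ groups, each of rank below $2k$.*

*Alternatively, for any $\lambda\ge2$, it finds a binary $D$ with $|C-D|\le32\lambda k^4E$ and $\operatorname{rank}D\le2k(2+\log_\lambda m)$.*

We first find a real low-rank matrix that equals $C$ in all but a few entries. We then remove its nonbinary entries.

### 4.1 From Small Errors to Few Errors

**Lemma 1.** *In deterministic polynomial time one can find a real matrix $M$ that differs from $C$ in at most $16k^2E$ entries, and whose rows lie in the span of fewer than $2k$ rows of $C$.*

**Proof.** If $\operatorname{rank}C<2k$, take $M=C$. Assume otherwise. For sets $I$ of rows and $J$ of columns with $|I|=|J|=r\le s$, put

$$\Phi_s(I,J)=\sum_{\substack{I'\supseteq I,\ J'\supseteq J\\ |I'|=|J'|=s}}\det(C_{I',J'})^2 .$$

For $r<s$, double counting gives

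$$\sum_{x\notin I,\ y\notin J}\Phi_s(I+x,J+y)=(s-r)^2\,\Phi_s(I,J).\tag{1}$$

By the Cauchy–Binet formula, $\Phi_s(\emptyset,\emptyset)$ is the elementary symmetric polynomial $e_s$ of the numbers $\sigma_i^2$. A set of $2k$ indices consists of its $k$ smallest members and $k$ others, all greater than $k$. Hence

$$e_{2k}\le e_k\cdot e_k(\sigma_{k+1}^2,\sigma_{k+2}^2,\dots)\le e_k\,E^k/k!.\tag{2}$$

Starting from $I=J=\emptyset$, we add one row and one column at a time.

*First phase, $r=0,\dots,k-1$.* Among the pairs $(x,y)$ with $\Phi_k(I+x,J+y)>0$, add one that minimizes the ratio $\Phi_{2k}/\Phi_k$. Since $e_k>0$, identity (1) shows that such a pair always exists. It also shows that the ratio is multiplied by at most $((2k-r)/(k-r))^2$.

After $k$ steps, $\Phi_k(I,J)=\det(C_{I,J})^2$. This number is positive, and it is at most $k^k$ by Hadamard's inequality. With (2), we obtain

$$\Phi_{2k}(I,J)\le k^k\binom{2k}{k}^2\frac{E^k}{k!}\le\frac{(16kE)^k}{k!}.\tag{3}$$

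*Second phase, $r=k,\dots,2k-1$.* The matrix $C_{I,J}$ is nonsingular. Let

$$M_r=C_{\cdot,J}\,C_{I,J}^{-1}\,C_{I,\cdot}.$$

This matrix agrees with $C$ on the rows in $I$ and on the columns in $J$. By the Schur complement formula, it differs from $C$ at another position $(x,y)$ exactly when $C_{I+x,J+y}$ is nonsingular.

Let $h_r$ be the number of these positions. Then $h_r\ge1$, because $\operatorname{rank}C>r$. Add the one that minimizes $\Phi_{2k}$. By (1), this multiplies $\Phi_{2k}$ by at most $(2k-r)^2/h_r$.

At the end, $\Phi_{2k}(I,J)$ is the squared determinant of a nonsingular integer matrix, so it is at least 1. Therefore (3) gives

$$\prod_{r=k}^{2k-1}h_r\le (k!)^2\,\frac{(16kE)^k}{k!}\le(16k^2E)^k .$$

Return the matrix $M_r$ with the smallest $h_r$.

For the running time, let $D_1$ be diagonal with a variable $\alpha$ on $I$ and 1 elsewhere. Define $D_2$ likewise, with a variable $\alpha'$ on $J$. By Cauchy–Binet, $\Phi_s(I,J)$ is the coefficient of $z^s(\alpha\alpha')^r$ in $\det(\mathrm{Id}+zD_1CD_2C^T)$. It can be found by interpolation in polynomial time. □

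### 4.2 Removing the Nonbinary Entries

The next lemma encloses the support of a low-rank matrix in a simple set of comparable weight.

**Lemma 2.** *Let $A$ have rank at most $d$. Give the rows and columns nonnegative weights $\mu_x$ and $\nu_y$, and put $w(\Gamma)=\sum_{(x,y)\in\Gamma}\mu_x\nu_y$. There is a $(d+1)$-simple set $\Gamma\supseteq\operatorname{supp}A$ with*

$$w(\Gamma)\le d\,w(\operatorname{supp}A).$$

*For unit weights and $\lambda\ge2$, there is also a $(2+\log_\lambda m)$-simple set $\Gamma\supseteq\operatorname{supp}A$ with $|\Gamma|\le\lambda d\,|\operatorname{supp}A|$.*

**Proof.** Order the rows $A_1,\dots,A_n$ by increasing $\nu(\operatorname{supp}A_x)$. Let $\Gamma^x$ be the union of the supports of $A_1,\dots,A_x$. This set changes only when the span of these rows grows, so it takes at most $d+1$ values.

Choose a basis of the span from among $A_1,\dots,A_x$. The supports of its at most $d$ members already cover $\Gamma^x$, so $\nu(\Gamma^x)\le d\,\nu(\operatorname{supp}A_x)$. Multiply by $\mu_x$ and sum over $x$.

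For the second claim, put the zero rows in one group, and group the other rows by $\lfloor\log_\lambda|\operatorname{supp}A_x|\rfloor$. Give each row the section of the last row in its group. □

**Proof of Theorem 1.** Take $M$ from Lemma 1, and let $h\le16k^2E$ be the number of entries in which it differs from $C$. Define $A_{xy}=M_{xy}^2-M_{xy}$. The support of $A$ is the set of nonbinary entries of $M$, so it has at most $h$ elements.

The rows of $M$ lie in the span of $r\le2k-1$ binary vectors. Each of these vectors equals its own entrywise square. Thus the rows of $A$ lie in the span of their entrywise products of pairs, repetitions allowed. Consequently,

$$\operatorname{rank}A\le r(r+1)/2\le d:=2k^2-1 .$$

Apply Lemma 2 with unit weights. Let $D$ equal $0$ on $\Gamma$ and $M$ elsewhere. Then $D$ is binary, and

$$|C-D|\le h+dh\le32k^4E .$$

A group of rows with the same section of $\Gamma$ is obtained from rows of $M$ by zeroing some columns. Its rank is therefore below $2k$, and there are at most $2k^2$ groups.

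The alternative bounds follow in the same way from the second part of Lemma 2. □

### 4.3 Relations between Ranks

Let $b(k)$ be the largest Boolean rank of a binary matrix whose real rank is at most $k$. This quantity concerns only exact decompositions, yet it essentially determines the answer to Problem 2 at a polynomial factor.

**Corollary 1.** *For every $K$ we have $\beta(k,K)\ge b(k)$, and*

$$b(k)\le\beta(k,32k^4)\le2k^2\,b(2k).$$

**Proof.** A matrix of rank at most $k$ has $\mathrm{err}_R(C,k)=0$ and must be represented exactly. This gives the lower bound. For the upper bound, cover each of the $2k^2$ row groups in Theorem 1 by $b(2k)$ tiles. □

Let $\mathrm{cc}(C)$ denote deterministic communication complexity. The log-rank conjecture states that $\mathrm{cc}(C)$ is at most polylogarithmic in $\operatorname{rank}C$. For a matrix of Boolean rank $N\ge2$ and real rank $r\ge2$, it is known that $\log_2N\le\mathrm{cc}(C)=O(\log N\log r)$ [9]. Hence the conjecture is equivalent to $b(k)\le2^{(\log k)^{O(1)}}$, and we obtain the following.

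**Corollary 2.** *The log-rank conjecture holds if and only if $\beta(k,32k^4)\le2^{(\log k)^{O(1)}}$ for $k\ge3$.*

Every bound on $b$ now transfers to noisy matrices. Sudakov and Tomon [23] prove $\mathrm{cc}(C)=O(\sqrt{\operatorname{rank}C})$, which gives $\beta(k,32k^4)\le2^{O(\sqrt k)}$.

In the other direction, Pabbaraju [24] constructs matrices whose 1s are partitioned into $2^{O(s)}$ tiles, but whose 0s need $2^{\Omega(s^2)}$ tiles to be covered. Taking complements shows that $\beta(k,K)\ge k^{\Omega(\log k)}$ for infinitely many $k$ and every $K$.

## 5 Lower Bounds

One might expect a version of Theorem 1 with rank $O(k)$ and a larger factor. This is impossible.

**Theorem 2.** *Let $q\ge16$ be a power of 4 and let $k=q+1$. Let $K\ge1$, and let $s$ be an integer with $1\le s\le q/2$. There is a square binary matrix $C$ of order at most $(Kq^3)^s$ such that every binary $D$ with $|C-D|\le K\,\mathrm{err}_R(C,k)$ satisfies*

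$$\operatorname{rank}D\ge sq/8-k .$$

**Proof.** The space $\mathbb R^q$ has $q/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm1/\sqrt q$ [25]. Take $s$ of them, and let $G$ be $\sqrt q$ times the Gram matrix of their $sq$ vectors.

The matrix $L_0=(\mathbf 1+G)/2$ has rank at most $k$. Its off-diagonal $q\times q$ blocks are binary. Each diagonal block is $(\mathbf 1+\sqrt q\,\mathrm{Id})/2$ and has norm at most $q$. Let $C_0$ be $L_0$ with its diagonal blocks replaced by 0.

Put $\tau=\lfloor Ksq^2\rfloor+1\le Kq^3$. Obtain $C$ from $C_0$ by repeating each row of the $i$th block $\tau^{s-i}$ times and each column of the $j$th block $\tau^{j-1}$ times. The order of $C$ is at most $\tau^s$, and an entry in block $(i,j)$ has $\tau^{s-1+j-i}$ copies. Repeating $L_0$ in the same way shows that $\mathrm{err}_R(C,k)\le sq^2\tau^{s-1}$. Hence $|C-D|<\tau^s$.

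Choose one copy of each row and each column independently and uniformly, and let $D_0$ be the resulting submatrix of $D$. A given error of $D$ in a block with $i<j$ is selected with probability at most $\tau^{-s}$. So for some choice, $D_0$ agrees with $L_0$ in all these blocks.

Then $2(L_0-D_0)$ is block lower triangular. Each diagonal block has the form $A=\sqrt q\,\mathrm{Id}-H$, where $H$ has entries $\pm1$. Since $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|$,

$$\operatorname{rank}A\ge\frac{(q\sqrt q-q)^2}{(2q)^2}\ge\frac q8 .$$

Thus $\operatorname{rank}(L_0-D_0)\ge sq/8$, and the claim follows. □

Taking $s=q/2$ shows that rank $\Omega(k^2)$ is necessary for every factor $K=K(k)$. Taking $K=k^c$ for a constant $c$, and $17\le s\le q/2$, gives matrices of order $n\le k^{(c+3)s}$ that need rank $\Omega(k\log_kn)$. In this range, the alternative bound of Theorem 1 with $\lambda=k$ has the optimal order of rank among all guarantees with a polynomial factor.

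We also record the limit for Problem 1.

**Proposition 1.** *For every $N$ and every $K<2$, there are a binary matrix $C$ and a nonnegative rank-one matrix $L$ with $\mathrm{err}_B(C,N)>K\|C-L\|^2$.*

**Proof.** Let $C$ be a uniformly random binary $n\times n$ matrix, and let $L=\mathbf 1/2$. Then $\|C-L\|^2=n^2/4$. There are at most $2^{2nN}$ Boolean products with $N$ basis vectors. By Hoeffding's inequality, each is within $Kn^2/4$ of $C$ with probability $e^{-\Omega(n^2)}$. For large $n$, a union bound proves the claim. □

## 6 The Algorithms

In this section, $L=\sum_{a=1}^ku_av_a^T$ is a given nonnegative factorization and $E=\|C-L\|^2$. In particular, $\mathrm{err}_R(C,k)\le E$. Running times count arithmetic operations.

Each component defines a weight on sets of positions,

$$w_a(\Gamma)=\sum_{(x,y)\in\Gamma}u_a(x)^2v_a(y)^2 .$$

These weights have the product form required by Lemma 2. Nonnegativity and the Cauchy–Schwarz inequality give

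$$\sum_aw_a(\Gamma)\le\sum_{(x,y)\in\Gamma}L_{xy}^2\le k\sum_aw_a(\Gamma).\tag{4}$$

### 6.1 The Basic Algorithm

For each component, we find a few nearly error-free tiles that contain almost all of its weight.

**Theorem 3.** *From $C$ and the factorization of $L$, a deterministic polynomial-time algorithm finds a Boolean decomposition with at most $3k^2$ basis vectors and error $O(k^4)E$.*

**Proof.** Take $M$ from Lemma 1, and let $h\le16k^2E$ be the number of entries in which it differs from $C$. Let $\Omega$ be the support of $\mathbf 1-M$, a matrix of rank at most $2k$.

For each $a$, Lemma 2 gives a $(2k+1)$-simple set $\Gamma_a\supseteq\Omega$ with $w_a(\Gamma_a)\le2k\,w_a(\Omega)$. Output the union $F$ of the complements of the sets $\Gamma_a$. It consists of at most $k(2k+1)\le3k^2$ tiles. Since $M=1$ on $F$, it covers at most $h$ of the 0s of $C$.

The set $\Omega$ contains at most $h$ of the 1s of $C$. As $L_{xy}^2\le2(L_{xy}-C_{xy})^2+2C_{xy}$, the sum of $L_{xy}^2$ over $\Omega$ is at most $2E+2h$. A position outside $F$ lies in every $\Gamma_a$, so (4) gives

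$$\sum_{(x,y)\notin F}L_{xy}^2\le k\sum_aw_a(\Gamma_a)\le4k^2(E+h).$$

Finally, $1\le2L_{xy}^2+2(1-L_{xy})^2$. Hence at most $8k^2(E+h)+2E$ of the 1s of $C$ are uncovered. □

### 6.2 Improving the Algorithm

We now reduce the factor from a polynomial to a constant.

**Theorem 4.** *Let $k\ge3$. The matrix $C$ has Boolean decompositions with the following parameters.*

1. *For every fixed $\eta>0$: at most $k^{O(\log\log k)}$ basis vectors and error at most $(2+\eta)E$. The implied constant depends only on $\eta$.*
2. *For every integer $t\ge2$: at most $k^{O(t)}$ basis vectors and error $O((\log k)^{2/t})E$. The implied constants are absolute.*

*Given $C$ and the factorization of $L$, a randomized algorithm attains these errors in expectation. Its running time is polynomial in $n$, $m$, and the stated number of basis vectors.*

The plan is to choose a set $F$ as before, but so that $L$ is close to 1 on nearly all of it. Only $k^{O(1)}E$ significant entries then remain outside $F$. Random tiles that miss such an entry with probability $k^{-O(1)}$ are enough to handle them.

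The vectors $u_a$ and $v_a$ may span arbitrarily many orders of magnitude. The next lemma discretizes them at a cost that does not depend on this range.

**Lemma 3.** *Let $f,g$ be nonnegative vectors, $X\times Y$ a tile, $\theta>0$, and $N$ a positive integer. Put $W=\sum_{X\times Y}f_x^2g_y^2$ and*

$$\Sigma=\{(x,y)\in X\times Y:f_xg_y\ge\theta\}.$$

*Then $\Sigma$ has an $(N+1)$-simple subset $\Sigma'$ that is a disjoint union of at most $N$ tiles and satisfies $|\Sigma\setminus\Sigma'|\le W/(N\theta^2)$.*

**Proof.** Put $\nu_y=g_y^2$. The sections of $\Sigma$ are nested. Divide $[0,\nu(Y)]$ into $N$ equal intervals, and group the rows $x\in X$ by the interval that contains $\nu(\Sigma^x)$. Replace each section by the smallest section in its group.

Each row loses $\nu$-weight at most $\nu(Y)/N$. So the sum of $f_x^2g_y^2$ over the lost positions is at most $W/N$. Each lost position contributes at least $\theta^2$ to this sum. □

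**Lemma 4.** *Let $0<\eta\le1/10$ and $\gamma=\eta/k$. There is an integer $P$ with $1/\gamma\le P\le(k/\eta)^{O(1)}$ for which one can construct, in time polynomial in $n$, $m$, and $P$,*

- *a union $F$ of at most $P$ tiles,*
- *a list $R_1,\dots,R_P$ of tiles, possibly empty or repeated, and*
- *a set $Z$ of at most $\eta E$ positions,*

*with the following properties. Write $\widetilde L_{xy}=\gamma\,|\{i:(x,y)\in R_i\}|$. Then*

(i) *$L_{xy}>1-\eta$ on $F\setminus Z$;*

(ii) *$\widetilde L_{xy}\le L_{xy}$ everywhere, and $\widetilde L_{xy}\ge\min(L_{xy},1)-\eta$ outside $F\cup Z$;*

(iii) *$\sum_{(x,y)\notin F}L_{xy}^2\le PE$.*

**Proof.** Take $D$ from the first part of Theorem 1, and put $\Delta=L-D$. Then $\operatorname{rank}\Delta\le5k^3$, and

$$\|\Delta\|^2\le2E+2|C-D|\le66k^4E .$$

*Step 1: enclose the positions where $L$ and $D$ are far apart.* Let $\Pi$ be the orthogonal projection onto the row space of $\Delta$. Let $f_x$ be the norm of row $x$ of $\Delta$, and let $g_y$ be the norm of column $y$ of $\Pi$. Since $\Delta=\Delta\Pi$, we have $|\Delta_{xy}|\le f_xg_y$. Furthermore,

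$$W:=\sum_{x,y}f_x^2g_y^2=\|\Delta\|^2\operatorname{rank}\Delta\le330k^7E .$$

Apply Lemma 3 to the whole matrix with threshold $\eta$ and $N_1=\lceil660k^7/\eta^3\rceil$. Call the resulting set $\Gamma_0$, and let $Z_0$ be the set of lost positions. Then

$$|\Gamma_0|\le W/\eta^2,\qquad|Z_0|\le\eta E/2,$$

and $|\Delta_{xy}|<\eta$ outside $\Gamma_0\cup Z_0$. Since $D$ is binary, (4) gives, for every $a$,

$$w_a(\Gamma_0)\le\sum_{\Gamma_0}L_{xy}^2\le2\|\Delta\|^2+2|\Gamma_0| .$$

*Step 2: enclose the 0s of $D$.* The matrix $\mathbf 1-D$ has rank at most $4k^3$. By (4), its support has $w_a$-weight at most $\|\Delta\|^2$. Lemma 2 therefore gives a $(4k^3+1)$-simple set $\Gamma_a$ that contains all 0s of $D$ and satisfies $w_a(\Gamma_a)\le4k^3\|\Delta\|^2$.

Put $H_a=\Gamma_0\cup\Gamma_a$. For some $P_1=(k/\eta)^{O(1)}$, every $H_a$ is $P_1$-simple and has $w_a(H_a)\le P_1E$.

Let $F$ be the union of the complements of the sets $H_a$. It consists of at most $kP_1$ tiles. It avoids $\Gamma_0$, and $D=1$ on it. Hence $L_{xy}>1-\eta$ on $F\setminus Z_0$. A position outside $F$ lies in every $H_a$, so (4) gives

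$$\sum_{(x,y)\notin F}L_{xy}^2\le k^2P_1E .$$

*Step 3: discretize component $a$ on $H_a$.* Put $\ell=\lceil1/\gamma\rceil$ and $N_2=\lceil2k\ell P_1/(\eta\gamma^2)\rceil$. Split $H_a$ into at most $P_1$ disjoint tiles. On each of them, apply Lemma 3 to $u_a,v_a$ with parameter $N_2$, once for each threshold $\gamma,2\gamma,\dots,\ell\gamma$. Add all resulting tiles to the list.

Let $Z_1$ be the set of all positions lost in these applications. Then

$$|Z_1|\le\sum_a\frac{\ell\,w_a(H_a)}{N_2\gamma^2}\le\frac{\eta E}2 .$$

Fix a position $(x,y)$, and write $z_a=u_a(x)v_a(y)$. The position lies in at most $\lfloor z_a/\gamma\rfloor$ of the tiles listed for component $a$. Thus $\widetilde L_{xy}\le L_{xy}$.

If the position belongs to $H_a\setminus Z_1$, it lies in exactly $\min(\lfloor z_a/\gamma\rfloor,\ell)$ of those tiles. So outside $F\cup Z_1$,

$$\widetilde L_{xy}\ge\sum_a\bigl(\min(z_a,1)-\gamma\bigr)\ge\min(L_{xy},1)-\eta .$$

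Take $Z=Z_0\cup Z_1$. Choose $P=(k/\eta)^{O(1)}$ large enough for all the bounds above, and pad the list with empty tiles. □

**Algorithm 1** Rounding a nonnegative factorization.

**Input:** $C$, the factorization of $L$, an accuracy $\eta\le1/10$, a threshold $\theta\in[\eta,1]$, and an integer $t\ge2$.

1. Construct $F$ and $R_1,\dots,R_P$ by Lemma 4.
2. Set $T=\ln(P/\eta^3)$ and $N=\lceil T(\gamma P/\theta)^t\rceil$.
3. Repeat $N$ times: draw $t$ tiles from the list independently and uniformly, and keep their intersection.
4. Return the tiles of $F$ together with the $N$ intersections.

**Proof of Theorem 4.** An intersection of tiles is a tile, so the output has at most $P+2T(P/\eta)^t$ basis vectors. For fixed $\eta$, this is $k^{O(t)}$, and $T=O(\log k)$.

Let $G$ be the union of the $N$ intersections. One intersection contains $(x,y)$ with probability $(\widetilde L_{xy}/\gamma P)^t$. Since $T(\gamma P/\theta)^t\ge1$, we have

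$$\Pr[(x,y)\in G]\le2T(L_{xy}/\theta)^t,\tag{5}$$

$$\Pr[(x,y)\notin G]\le e^{-T}=\eta^3/P\qquad\text{if }\widetilde L_{xy}\ge\theta.\tag{6}$$

The positions in $Z$ contribute at most $\eta E$ errors. A position in $F\setminus Z$ is wrong only if $C_{xy}=0$. In that case, (i) gives $1\le2(C_{xy}-L_{xy})^2$.

It remains to treat a position outside $F\cup Z$. Write $z=L_{xy}$ and $z^*=\min(z,1)$.

*Part 1.* We may assume $\eta\le1/10$. Let $\xi$ be the average of two independent uniform variables on $[0,1]$. For every $p\ge0$, both $\Pr[\xi<p]$ and $\Pr[1-\xi<p]$ are at most $2p^2$. Run Algorithm 1 with

$$\theta=\eta+(1-2\eta)\xi,\qquad t=2+\left\lceil\log_{1+\eta}(2T/\eta^3)\right\rceil .$$

For fixed $\eta$, we have $t=O(\log\log k)$.

Suppose that $C_{xy}=0$. The event $\theta<(1+\eta)z$ has probability at most

$$2\left(\frac{1+\eta}{1-2\eta}\right)^2z^2 .$$

Given any other value of $\theta$, (5) and $\theta\ge\eta$ bound the probability of covering the position by

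$$2T(1+\eta)^{-(t-2)}\,z^2/\eta^2\le\eta z^2 .$$

Suppose that $C_{xy}=1$. The event $\theta>z^*-\eta$ is the same as $(1-2\eta)(1-\xi)<1-z^*$. Its probability is at most

$$\frac{2(1-z)^2}{(1-2\eta)^2}.$$

For any other value of $\theta$, we have $z\ge2\eta$, and $\widetilde L_{xy}\ge\theta$ by (ii). By (6), the position is then missed with probability at most $\eta^3/P\le\eta z^2/(4P)$. By (iii), these last terms sum to at most $\eta E/4$.

Summing over all positions bounds the expected error by

$$\left(2\left(\frac{1+\eta}{1-2\eta}\right)^2+3\eta\right)E=(2+O(\eta))E .$$

Rescaling $\eta$ proves Part 1.

*Part 2.* Run Algorithm 1 with $\eta=1/10$, $\theta=1/2$, and the given $t$.

Suppose that $C_{xy}=0$. Since $\min(1,p)\le p^{2/t}$, (5) bounds the error probability by $4(2T)^{2/t}z^2$.

Suppose that $C_{xy}=1$. If $z<3/5$, then $1\le7(1-z)^2$. If $z\ge3/5$, then $\widetilde L_{xy}\ge1/2$ by (ii), and (6) bounds the error probability by $\eta^3/P\le z^2/P$. By (iii), these last terms sum to at most $E$.

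The expected error is therefore $O(T^{2/t})E=O((\log k)^{2/t})E$. □

## 7 Discussion and Conclusions

In squared error, the advantage of NMF over Boolean decomposition is limited. With $k^{O(\log\log k)}$ basis vectors, DBP comes arbitrarily close to twice the NMF error, and no size depending only on $k$ can guarantee less. For the SVD, once the error may grow by a polynomial factor, the only obstacle is the gap between the exact Boolean and real ranks.

These results do not conflict with the inapproximability theorem of [1]. They use more basis vectors, and they compare with a continuous solution rather than with the optimum of DBP. The algorithms are also not tuned for practice: the exponents in Lemma 4 are large, and we have run no experiments.

Three questions remain open.

1. Can polynomially many basis vectors match NMF within a constant factor? Our $\log\log k$ comes from the number of tiles that must be intersected to offset the $T=O(\log k)$ repetitions.
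2. What is the optimal size-independent rank in Theorem 1? It lies between $\Omega(k^2)$ and $O(k^3)$. The best factor in the error is not determined either.
3. Our results bound the Boolean error by the continuous error. In the opposite direction, does every matrix of Boolean rank $k$ have a real approximation of quasi-polynomial rank with squared error at most $nm/100$?

## References

[1] P. Miettinen, T. Mielikäinen, A. Gionis, G. Das, and H. Mannila, "The Discrete Basis Problem," *IEEE Trans. Knowledge and Data Eng.*, vol. 20, no. 10, 2008.

[2] D.A. Gregory and N.J. Pullman, "Semiring Rank: Boolean Rank and Nonnegative Rank Factorizations," *J. Combinatorics, Information and System Sciences*, vol. 8, 1983.

[3] M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs," *J. Computer and System Sciences*, vol. 43, 1991.

[4] D. DeSantis, E. Skau, D.P. Truong, and B. Alexandrov, "Factorization of Binary Matrices: Rank Relations, Uniqueness and Model Selection of Boolean Decomposition," arXiv:2012.10496.

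[5] D.P. Truong, E. Skau, D. DeSantis, and B. Alexandrov, "Boolean Matrix Factorization via Nonnegative Auxiliary Optimization," arXiv:2106.04708.

[6] S. Neumann, R. Gemulla, and P. Miettinen, "What You Will Gain by Rounding: Theory and Algorithms for Rounding Rank," arXiv:1609.05034.

[7] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D.P. Woodruff, "A PTAS for $\ell_p$-Low Rank Approximation," *Proc. SODA*, 2019.

[8] F.V. Fomin, P.A. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh, "Approximation Schemes for Low-Rank Binary Matrix Approximation Problems," *ACM Trans. Algorithms*, vol. 16, 2020.

[9] L. Lovász and M. Saks, "Communication Complexity and Combinatorial Lattice Theory," *J. Computer and System Sciences*, vol. 47, 1993.

[10] A. Chattopadhyay, N.S. Mande, and S. Sherif, "The Log-Approximate-Rank Conjecture Is False," *J. ACM*, vol. 67, 2020.

[11] E. Friedgut, G. Kalai, and A. Naor, "Boolean Functions Whose Fourier Transform Is Concentrated on the First Two Levels," *Advances in Applied Math.*, vol. 29, 2002.

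[12] P. Gopalan, R. O'Donnell, R.A. Servedio, A. Shpilka, and K. Wimmer, "Testing Fourier Dimensionality and Sparsity," *SIAM J. Computing*, vol. 40, 2011.

[13] M. Parnas, "Testing the Binary Rank with Polynomial Query Complexity," arXiv:2609.10496.

[14] A. Deshpande and L. Rademacher, "Efficient Volume Sampling for Row/Column Subset Selection," *Proc. FOCS*, 2010.

[15] N.L. Zamarashkin and A.I. Osinsky, "On the Existence of a Nearly Optimal Skeleton Approximation of a Matrix in the Frobenius Norm," *Doklady Mathematics*, vol. 97, 2018.

[16] A. Cortinovis and D. Kressner, "Low-Rank Approximation in the Frobenius Norm by Column and Row Subset Selection," arXiv:1908.06059.

[17] V. Guruswami and A.K. Sinop, "Optimal Column-Based Low-Rank Matrix Reconstruction," *Proc. SODA*, 2012.

[18] Y. Li, Z. Wang, and D.P. Woodruff, "Improved Testing of Low Rank Matrices," *Proc. KDD*, 2014.

[19] D. Gavinsky and S. Lovett, "En Route to the Log-Rank Conjecture: New Reductions and Equivalent Formulations," *Proc. ICALP*, 2014.

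[20] A. Golovnev, O. Regev, and O. Weinstein, "The Minrank of Random Graphs," *IEEE Trans. Information Theory*, vol. 64, 2018.

[21] T. Gur and O. Tamuz, "Testing Booleanity and the Uncertainty Principle," *Chicago J. Theoretical Computer Science*, 2013.

[22] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles Are Nonnegative Juntas," *SIAM J. Computing*, vol. 45, 2016.

[23] B. Sudakov and I. Tomon, "Matrix Discrepancy and the Log-Rank Conjecture," arXiv:2311.18524.

[24] C. Pabbaraju, "Optimal Unambiguous DNFs and Alon-Saks-Seymour," arXiv:2608.02533.

[25] A.R. Calderbank, P.J. Cameron, W.M. Kantor, and J.J. Seidel, "$\mathbb Z_4$-Kerdock Codes, Orthogonal Spreads, and Extremal Euclidean Line-Sets," *Proc. London Math. Soc.*, vol. 75, 1997.
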